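\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\begin{document}
\title{A Short Proof of the Hardness of Unconstrained $L_q$-$L_p$ Minimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The unconstrained $L_q$-$L_p$ problem asks for a minimizer of
$\|Ax-b\|_q^q+\lambda\|x\|_p^p$. Chen, Ge, Wang and Ye proved that it is
strongly NP-hard for all fixed $0\le p<1$, $q\ge1$ and $\lambda>0$, and
that it stays so when the penalty is smoothed. We give one short proof of
both statements. It uses a single chord inequality for concave functions,
and needs no auxiliary minimization problem, no analysis of equality cases
and no rescaling of $\lambda$. The reduction has integer data and tolerates
a constant error in the objective value. It also applies to every
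nondecreasing concave penalty that is not affine.
\end{abstract}

\noindent{\bf Keywords.} Nonconvex optimization, concave penalty, bridge
estimator, strong NP-hardness.

\section{Introduction}

The subject of this note is the $L_q$-$L_p$ minimization problem
\begin{equation}\label{plain}
\mbox{Minimize}_x\quad \|Ax-b\|_q^q+\lambda\sum_{j=1}^n|x_j|^p,
\end{equation}
with data $A\in R^{m\times n}$, $b\in R^m$ and parameters $0\le p<1$,
$q\ge1$, $\lambda>0$. For $0<p<1$ and $\epsilon>0$, its smoothed version is
\begin{equation}\label{smooth}
\mbox{Minimize}_x\quad
f(x):=\|Ax-b\|_q^q+\lambda\sum_{j=1}^n(|x_j|+\epsilon)^p.
\end{equation}
When $q=2$, problem (\ref{plain}) is known in statistics as subset
selection if $p=0$, and as bridge regression if $p>0$.

Hardness was first established for constrained models. Natarajan \cite{Nat}
reduced exact cover by 3-sets to minimizing $\|x\|_0$ under a bound on the
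residual. Ge, Jiang and Ye \cite{GJY} proved the strong NP-hardness of
\begin{equation}\label{constrained}
\mbox{Minimize}_x\quad \|x\|_p^p\qquad\mbox{subject to}\quad Ax=b.
\end{equation}
Among unconstrained models, Huo and Chen \cite{HC} treated the squared loss
with a family of penalties that includes $L_0$, hard thresholding and SCAD.

Chen, Ge, Wang and Ye \cite[Theorems 5 and 6]{CGWY} showed that
(\ref{plain}) and (\ref{smooth}) are strongly NP-hard over the whole
parameter range. Their proof rescales $\lambda$ to $\frac12$ and counts the
stationary points of $|1-z|^q+\frac12|z|^p$ to see that this function has a
unique minimizer. It then uses the equality case of subadditivity to encode
partition and 3-partition, and it repeats these steps for (\ref{smooth}).
Chen, Ge, Wang, Wang, Ye and Yin \cite{C17} extended the result to general
concave penalties and approximate solutions; see also \cite{CYW}. Their
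proof for the $L_q$ loss again starts from 3-partition and again locates
the minimizer of a univariate function. It takes five lemmas and treats
$q=1$ separately.

The proof below does not locate any minimizer. It rests on two choices.
First, each row of $Ax=b$ asks, with a large weight, that a sum of
variables be \emph{slightly more} than $2$. All that we then need from the
loss is that a sum below $2$ is expensive. Second, we round at $1$, half of
that value. A row can now fail by having no variable above $1$, or by
having several, and one inequality bounds the cost of both failures by the
same amount.

The other ingredients come from earlier work. Using the incidence matrix of
an exact cover instance follows \cite{Nat}. As far as we recall, the proof
in \cite{HC} also starts from this matrix, and we claim no novelty for
using it with a penalty or for sharing the penalty among its rows. Bounding
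the objective one group of variables at a time is done in \cite{CGWY}.
Large weights, the rounding of nearly optimal points, and the midpoint
defect of the penalty (our $\delta$) all appear in \cite{C17}. Lemmas 4
and 7 of that paper are the closest relatives of our Lemma \ref{row}.

Section 2 contains the complete proof for (\ref{plain}) and (\ref{smooth}).
The only outside result it uses is the NP-completeness of exact cover by
3-sets. Section 3 carries the proof over to the penalties of \cite{C17}.

Throughout, $0^0=0$ and $t^0=1$ for $t>0$, and we regard (\ref{plain}) as
the case $\epsilon=0$ of (\ref{smooth}). The parameters
$p,q,\lambda,\epsilon$ are fixed real numbers, and the input is $(A,b)$. To
prove that a task is strongly NP-hard, we prove it NP-hard for integer data
bounded by a polynomial in $m+n$. A point is \emph{$\eta$-optimal} if its
objective value exceeds the infimum by at most $\eta$.

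\section{The $L_q$-$L_p$ problem and its smoothed version are strongly NP-hard}

As is stressed in \cite{CGWY}, the penalized problem need not have the same
minimizers as (\ref{constrained}), so hardness does not pass directly from
one to the other. We avoid this difficulty by proving a gap in the
objective value. Put
\begin{equation}\label{phi}
\phi(t)=\frac{\lambda}{3}\bigl((t+\epsilon)^p-\epsilon^p\bigr)
\quad(t\ge0),\qquad\qquad \delta=2\phi(1)-\phi(2).
\end{equation}
The function $\phi$ is nondecreasing and concave, with $\phi(0)=0$. We have
$\delta>0$, by strict concavity if $p>0$, and because $\delta=\lambda/3$ if
$p=\epsilon=0$. Moreover,
\begin{equation}\label{chord}
\phi(t)\ \ge\ \frac{\phi(a)}{a}\,\min\{t,a\}\qquad(t\ge0,\ a>0),
\end{equation}
by concavity when $t\le a$ and by monotonicity when $t\ge a$.

\begin{theorem}\label{main}
Fix $q\ge1$ and $\lambda>0$. Finding a global minimizer is strongly NP-hard
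for problem (\ref{plain}) with any fixed $0\le p<1$, and for problem
(\ref{smooth}) with any fixed $0<p<1$ and $\epsilon>0$. In both cases,
finding a $\delta/2$-optimal point is already strongly NP-hard.
\end{theorem}

The following lemma bounds the cost of one row.

\begin{lemma}\label{row}
Let $K\ge\max\{1,2\phi(1)\}$. For a finite list $z=(z_j)$ of real numbers,
let
\[
g(z)=\Bigl|K^2\Bigl(\sum_j z_j-2\Bigr)-K\Bigr|^q+\sum_j\phi(|z_j|).
\]
Then $g(z)\ge\phi(2)$. Unless exactly one $j$ has $|z_j|>1$, we have
$g(z)\ge2\phi(1)=\phi(2)+\delta$.
\end{lemma}

\begin{proof}
If $\sum_jz_j<2$, then $g(z)\ge K^q\ge K\ge2\phi(1)$, and both claims hold.
Otherwise $\sum_j|z_j|\ge2$, and we use (\ref{chord}) in the form
\[
g(z)\ \ge\ \frac{\phi(a)}{a}\sum_j\min\{|z_j|,a\}.
\]
For $a=2$ the sum is at least $2$, since either no term is truncated or
some term equals $2$. This gives the first claim. For $a=1$ the sum is at
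least $2$ if no $|z_j|$ exceeds $1$, and also if two or more do. This gives
the second.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{main}]
We reduce from \emph{exact cover by 3-sets}, which is NP-complete
\cite[problem SP2]{GJ}. An instance consists of three-element subsets
$S_1,\dots,S_n$ of $\{1,\dots,m\}$. The question is whether there is an
exact cover, that is, a set $J$ of indices such that each
$i\in\{1,\dots,m\}$ lies in $S_j$ for exactly one $j\in J$.

Fix an integer $C>\max\{2\phi(1),\phi(2)/\delta\}$, independent of the
instance. Let $K=Cm$ and
\begin{equation}\label{data}
A_{ij}=\begin{cases}K^2&\mbox{if }i\in S_j,\\ 0&\mbox{otherwise,}\end{cases}
\qquad\qquad b_i=2K^2+K.
\end{equation}
These are integers of magnitude $O(m^2)$. Each variable $x_j$ occurs in
exactly three rows, and its penalty is $\lambda\epsilon^p+3\phi(|x_j|)$.
Therefore
\[
P(x):=f(x)-n\lambda\epsilon^p=\sum_{i=1}^m g\bigl((x_j)_{j:\,i\in S_j}\bigr).
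\]

Suppose that $J$ is an exact cover. Let $y_j=2+1/K$ for $j\in J$, and
$y_j=0$ otherwise. Then $Ay=b$, and (\ref{chord}) with $t=2$ and $a=2+1/K$
gives
\begin{equation}\label{yes}
P(y)=m\,\phi\Bigl(2+\frac1K\Bigr)\le m\Bigl(1+\frac1{2K}\Bigr)\phi(2)
=m\phi(2)+\frac{\phi(2)}{2C}<m\phi(2)+\frac\delta2.
\end{equation}
Every $\delta/2$-optimal point $x$ then satisfies
\begin{equation}\label{low}
P(x)<m\phi(2)+\delta.
\end{equation}

Now let $x$ be any point satisfying (\ref{low}). By Lemma \ref{row}, each
of the $m$ terms of $P(x)$ is at least $\phi(2)$, so none of them reaches
$\phi(2)+\delta$. By the lemma again, each $i$ lies in exactly one $S_j$
with $|x_j|>1$. In other words, $J(x)=\{j:|x_j|>1\}$ is an exact cover.

Hence, given a global minimizer or any $\delta/2$-optimal point $x$, we can
decide the instance by checking whether $J(x)$ is an exact cover.
\end{proof}

\noindent{\bf Remark 1.} For rational $p,\lambda,\epsilon$, the same data
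give a many-one reduction to the decision problem ``is $\inf f\le T$?''.
Let $V=n\lambda\epsilon^p+m\phi(2)$. We have shown that $\inf f<V+\delta/2$
if an exact cover exists, and that $\inf f\ge V+\delta$ if none does. Fix
an integer $D>4/\delta$, and take for $T$ a multiple of $1/D$ within $1/D$
of $V+3\delta/4$. Then $T$ separates the two cases, and its numerator is
$O(m+n)$. Computing it requires only $O(\log(m+n))$ digits of the fixed
algebraic numbers $\epsilon^p$, $(1+\epsilon)^p$ and $(2+\epsilon)^p$.

\medskip
\noindent{\bf Example 2.1.} Take the $L_2$-$L_{1/2}$ problem with
$\lambda=3$. Here $\phi(t)=\sqrt t$ and $\delta=2-\sqrt2$, so we may choose
$C=3$. The nonzero entries of $A$ equal $9m^2$, and $b_i=18m^2+3m$. The
optimal value is below $\sqrt2\,m+0.24$ if an exact cover exists, and above
$\sqrt2\,m+0.58$ otherwise.

\section{Extension to other concave penalties}

The formula for $\phi$ served only to verify (\ref{chord}) and $\delta>0$.
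For this reason the same proof recovers the $L_q$ case of
\cite[Theorems 1 and 2]{C17}.

\begin{theorem}\label{general}
Let $\psi:[0,\infty)\to R$ be nondecreasing, and concave but not affine on
some interval $[0,\tau]$. Fix $q\ge1$, $\lambda>0$, $\kappa>0$ and
$0\le c<1$. Then it is strongly NP-hard to find a $\kappa(m+n)^c$-optimal
point of
\begin{equation}\label{gen}
\mbox{\rm Minimize}_w\quad \|Aw-b\|_q^q+\lambda\sum_{j=1}^n\psi(|w_j|).
\end{equation}
\end{theorem}

\begin{proof}
After subtracting a constant, we may assume that $\psi(0)=0$. We claim that
$2\psi(\sigma)>\psi(2\sigma)$ for some rational $\sigma\in(0,\tau/2)$. If
not, then for every such $\sigma$ the concave function $\psi$ meets its
chord over $[0,2\sigma]$ at the midpoint, and so is linear on that
interval. Thus $\psi(t)=\alpha t$ on $[0,\tau)$ for some $\alpha$.
Monotonicity and concavity give
$\alpha\tau\le\psi(\tau)\le2\psi(\tau/2)=\alpha\tau$. So $\psi$ is linear
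on $[0,\tau]$, a contradiction.

Put $\phi(t)=\frac\lambda3\psi(\sigma t)$. Then
$\delta=2\phi(1)-\phi(2)>0$, and (\ref{chord}) holds for all $t\ge0$ and
$0<a\le\tau/\sigma$. Section 2 uses (\ref{chord}) only for
$a\in\{1,2,2+1/K\}$. Choose $C$ as there, and also so that
$2+1/C\le\tau/\sigma$ and $C/\sigma$ is an integer. Take the data
(\ref{data}) and replace $A$ by the integer matrix $A/\sigma$. Under the
substitution $w=\sigma x$, the objective of (\ref{gen}) becomes
$\sum_i g((x_j)_{j:\,i\in S_j})$. As in Section 2, any $\delta/2$-optimal
point decides the exact cover instance.

To allow the larger error, we use the standard device of taking $r$ copies
of this instance on disjoint sets of variables. The infimum is multiplied
by $r$. Hence a $\kappa(rm+rn)^c$-optimal point of the new instance is
$\kappa(m+n)^cr^{c-1}$-optimal on at least one copy. This error is at most
$\delta/2$ if $r=(m+n)^d$ for a sufficiently large fixed integer $d$. It
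remains only to round each copy and check whether one of them gives an
exact cover.
\end{proof}

\end{document}
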